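# Generic Local Hölder Stability for SPECT with an Inexact Attenuation Map, under an Escape Condition That Allows Trapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

In SPECT the forward operator is characterized by an attenuation map, which is measured with error. We ask whether the emission data can correct this error. The attenuation is assumed to be known accurately outside a compact convex region $K$ and only approximately inside. For smooth coefficients, stability was known when $K$ traps no orbit of a certain Hamiltonian flow. We replace this by an open condition that allows trapping and only requires unbounded frequency along every trapped orbit. For an open dense subset of the smooth nonnegative attenuation–activity pairs satisfying it, we prove local uniqueness and Hölder stability under a bound in $H^N$, $N$ large. The exponent is $1-r/N$, where $r$ depends on the pair. The condition is itself generic in an explicit open class. For activities positive on $K$, this class contains weakly attenuating media, as well as media of any optical thickness with a quasi-concave ratio of activity to attenuation. For the generic pairs, a double regularization method converges at this Hölder rate even if the attenuation error inside $K$ stays at a small fixed level.

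## 1 Introduction

We study the equation of single photon emission computed tomography (SPECT) in the plane,

$$A_{\mu_0}f_0=g_0,\qquad A_\mu f(s,\theta)=\int_{\mathbb R}e^{-D\mu(s\theta^\perp+t\theta,\,\theta)}f(s\theta^\perp+t\theta)\,dt. \tag{1}$$

Here $f$ is the activity, $\mu$ is the attenuation, and $D\mu(x,\theta)=\int_0^\infty\mu(x+t\theta)\,dt$. Neither side of the equation is known exactly. The data carry noise of level $\delta$, and the attenuation comes from a CT scan with an error of level $\epsilon$.

This is a motivating example of Bleyer and Ramlau [1]. They write an inexact operator as $B(k,\cdot)$, with $B$ bilinear, and recover the characterizing function $k$ together with $f$ by minimizing

$$\tfrac12\|B(k,f)-g_\delta\|^2+\tfrac\gamma2\|k-k_\epsilon\|^2+\tfrac\alpha2\|Lf\|^2+\beta\mathcal R(k).$$

Under a source condition they obtain the rate $\mathcal O(\delta+\epsilon)$ in a Bregman distance. Related bounds are given in [11, 12]. These estimates give convergence when the operator error tends to zero. The reason for treating the operator as an unknown, however, is the hope that the data will correct it. One would like convergence as $\delta\to0$ with $\epsilon$ *fixed*.

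For (1) this requires local uniqueness and stability for the map $(\mu,f)\mapsto A_\mu f$. Inverting this map is called the identification problem, and joint reconstructions have long been computed [5]. There are results for point sources [15], constant attenuation [8, 19], piecewise constant attenuation [9] and additional scattering data [4]. See also [7] for the tomography of spent nuclear fuel.

The closest work is that of Stefanov [20], who treats smooth coefficients. He reduces the problem to a pseudodifferential equation that is never elliptic. He proves generic local uniqueness and Hölder stability for perturbations supported in a *non-trapping* set $K$, meaning that every null bicharacteristic leaves $K$. He also shows that uniqueness fails for radial pairs, where there is trapping. Trapping cannot in general be removed by perturbing the coefficients (Section 5). To our knowledge, no stability estimate for smooth pairs was available in its presence.

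Our approach is to let bicharacteristics escape in frequency. Fix a compact convex set $K$. Let $\mathcal E$ be the set of smooth nonnegative pairs $(\mu,f)$ for which the frequency is unbounded along every null bicharacteristic that stays over $K$. We prove three results.

1. The set $\mathcal E$ is open and has an open dense subset $\mathcal G$ with the following property. For $(\mu,f)\in\mathcal G$ there is an integer $r$ such that, for $N\ge r+2$,
$$\|\tilde\mu-\mu\|_{L^2}+\|\tilde f-f\|_{L^2}\le C\Big(\|A_{\tilde\mu}\tilde f-A_\mu f\|_{L^2}+\|\tilde\mu-\mu\|_{L^2(\mathbb R^2\setminus K)}\Big)^{1-r/N}.$$
Here all functions are supported in a fixed disc, $(\tilde\mu,\tilde f)$ ranges over a bounded set of $H^N$, and $\tilde\mu$ is close to $\mu$ in $L^2$ (Theorems 4.4 and 4.7).

2. The set $\mathcal G$ is dense in an explicit open class $\mathcal M$, defined by the pointwise inequality (9) (Theorem 4.6). The class imposes no smallness of $K$, of the attenuation or of the contrast.

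3. For exact pairs in $\mathcal G$, double regularization converges with the rate $\mathcal O(\delta^{1-r/N})$. Here $\delta$ bounds the data error and the attenuation error outside $K$. The attenuation error inside $K$ only has to lie below a fixed threshold (Theorem 4.8).

We do not prove that $\mathcal E$ is dense outside $\mathcal M$.

Several ideas come from elsewhere. The identity (4) and the reduction to a scalar operator are from [20]. High regularity estimates at radial sets go back to Melrose [14] and Vasy [22]. Operators of order zero with Morse–Smale dynamics were studied, in the theory of internal waves, in [2, 3, 6]. Our condition is modelled on Mañé's quasi-Anosov property [13], and Section 4.3 follows the scheme of the Kupka–Smale theorem [18]. The difficulty specific to SPECT is that the symbol cannot be perturbed freely. It is a function of three variables that depends nonlocally on two functions of two variables.

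Section 2 introduces the flow and gives examples. Section 3 defines the regularization method, and Section 4 contains the analysis. Section 5 shows that trapping occurs on open sets and that some exceptional pairs must be excluded.

## 2 Problem formulation and examples

Let $\Omega\subset\mathbb R^2$ be the open unit disc, and let $K\subset\Omega$ be compact and convex with nonempty interior. We write $\theta=(\cos\varphi,\sin\varphi)$ and $\theta^\perp=(-\sin\varphi,\cos\varphi)$, and identify $\theta$ with $\varphi$.

The spaces $C^\infty_K$, $H^N_K$ and $C^\infty_\Omega$, $H^N_\Omega$ consist of real functions on $\mathbb R^2$ supported in $K$ and in $\overline\Omega$, respectively. By dilation and mollification, the smooth spaces are dense in the corresponding Sobolev spaces. The norm of $H^\sigma(\mathbb R^2)$, and the product norm for pairs, is denoted by $\|\cdot\|_\sigma$. On $Z=\mathbb R\times S^1$ we use

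$$\|g\|_{\sigma,Z}^2=\int_0^{2\pi}\|g(\cdot,\varphi)\|^2_{H^\sigma(\mathbb R)}\,d\varphi .$$

Exact coefficients belong to

$$\mathcal P=\{p=(\mu,f)\in C^\infty_\Omega\times C^\infty_\Omega:\ \mu\ge0,\ f\ge0\},$$

which carries the $C^\infty$ topology. The task is to recover $p_0=(\mu_0,f_0)\in\mathcal P$ from $(g_\delta,\mu_\epsilon)$, where

$$\|g_\delta-g_0\|_{0,Z}^2+\|\mu_\epsilon-\mu_0\|^2_{L^2(\Omega\setminus K)}\le\delta^2,\qquad \|\mu_\epsilon-\mu_0\|_{L^2(K)}\le\epsilon . \tag{2}$$

The activity is unknown in all of $\Omega$.

The photon flux of a pair $p$ is

$$u_p(x,\theta)=\int_{-\infty}^0\exp\Big(-\int_t^0\mu(x+t'\theta)\,dt'\Big)f(x+t\theta)\,dt .$$

It solves $(\theta\cdot\nabla+\mu)u_p=f$ with zero inflow, and its outgoing values are $A_\mu f$. For a second pair $\tilde p=(\nu,\tilde f)=(\mu+b,f+h)$, subtraction gives

$$(\theta\cdot\nabla+\nu)(u_{\tilde p}-u_p)=h-bu_p . \tag{3}$$

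Hence, allowing the integrand in (1) to depend on $\theta$,

$$A_\nu\tilde f-A_\mu f=A_\nu(h-bu_p). \tag{4}$$

The linearization of the forward map at $p$ is therefore

$$T_p(b,h)=A_\mu(h-bu_p),\qquad (b,h)\in\mathcal V:=C_K^\infty\times C^\infty_\Omega .$$

Let $N\ge2$ be an integer. On bounded subsets of $H^N_\Omega\times H^N_\Omega$ we have

$$\|A_\mu f\|_{N,Z}\le C,\qquad \|A_\nu\tilde f-A_\mu f\|_{0,Z}\le C\|\tilde p-p\|_0 . \tag{5}$$

The second bound follows from (4). For the first, note that $\mu\mapsto D\mu(\cdot,\theta)$ is bounded from $H^N_\Omega$ to $H^N(2\Omega)$, uniformly in $\theta$, and that $H^N(2\Omega)$ is a Banach algebra. The same argument shows that, for smooth $p$, the map $(\nu,b,h)\mapsto A_\nu(h-bu_p)$ is continuous from $(H^N_\Omega)^3$ to the norm $\|\cdot\|_{N,Z}$.

Each line is measured in two directions. Whether the two measurements separate $b$ from $h$ depends on

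$$W(x,\theta)=u_p(x,\theta)-u_p(x,-\theta).$$

Being odd in $\theta$, this function has zeros over every point $x$. We write $W_t=\theta\cdot\nabla W$ and $W_s=\theta^\perp\cdot\nabla W$, and $W_\varphi$ for the angular derivative at fixed $x$. The transport equation gives

$$W_t=2f-\mu\,\big(u_p(x,\theta)+u_p(x,-\theta)\big). \tag{6}$$

For $\xi\neq0$ define $\theta_\xi$ by $\xi=|\xi|\theta_\xi^\perp$. Fix $\zeta\in C_c^\infty(\mathbb R^2)$ with $\zeta=1$ near $\overline\Omega$, and set

$$q(x,\xi)=\zeta(x)\,|\xi|\,W(x,\theta_\xi). \tag{7}$$

The flow $\Phi_\tau$ of $H_q=\nabla_\xi q\cdot\nabla_x-\nabla_xq\cdot\nabla_\xi$ is complete on $\{\xi\ne0\}$ and commutes with positive dilations of $\xi$. Its orbits in $\{q=0\}$ are the null bicharacteristics. In terms of the frequency $\omega=|\xi|$, over $\Omega$ they satisfy

$$W=0,\qquad \dot x=-W_\varphi\,\theta,\qquad\dot\varphi=W_t,\qquad\dot\omega=-W_s\,\omega . \tag{8}$$

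We call such an orbit *trapped* if $x(\tau)\in K$ for all $\tau\in\mathbb R$.

**Assumption A (Escape).** Every trapped orbit satisfies $\sup_{\tau\in\mathbb R}\omega(\tau)=\infty$.

Let $\mathcal E\subset\mathcal P$ be the set of pairs satisfying Assumption A. It contains all pairs for which $K$ is non-trapping. Let $\mathcal M\subset\mathcal P$ be the set of pairs such that

$$f(x)>\mu(x)\,u_p(x,\theta)\qquad\text{whenever }x\in K\text{ and }W(x,\theta)=0 . \tag{9}$$

By (6), this means that $W_t>0$ at the zeros of $W$ over $K$. By compactness, $\mathcal M$ is open.

**Example 1 (Weak attenuation).** Suppose that $\mu(x)\int_\ell f<2f(x)$ for all $x\in K$ and all lines $\ell$ through $x$. Since $u_p(x,\theta)+u_p(x,-\theta)\le\int_\ell f$, formula (6) gives $p\in\mathcal M$.

**Example 2 (One active region).** Let $f=c\mu$, where $c$ is continuous and has convex superlevel sets, and let $f>0$ on $K$. On any line through $x\in K$, we have $c\le c(x)$ on at least one of the two half-lines issuing from $x$. The flux arriving along that half-line is at most $c(x)(1-e^{-\int\mu})<c(x)$. At a zero of $W$ the two fluxes agree, so $\mu u_p<\mu c=f$ there. Thus $p\in\mathcal M$, whatever the size of $\mu$ and the contrast of $c$. If $\{f>0\}$ is convex, $K$ may fill it up to an arbitrarily thin boundary layer.

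**Example 3 (Morse–Smale flows).** Suppose that $dW\neq0$ at the zeros of $W$ over $K$, without assuming (9). Over $\Omega$ the flow of $(x,\varphi)$ is generated by $X=(W\theta^\perp-W_\varphi\theta)\cdot\nabla+W_t\partial_\varphi$. One computes $\operatorname{div}X=2W_s$ and $XW=W_sW$. On the surface $\{W=0\}$ the flow therefore multiplies the area form $dx\,d\varphi/dW$ by $\exp\int W_s=\omega(0)/\omega(\tau)$.

So $\omega$ is unbounded on every orbit that converges, in one time direction, to a hyperbolic equilibrium or hyperbolic closed orbit attracting in that direction. It is also unbounded at any equilibrium, because $W_s\ne0$ there. If every trapped orbit is of one of these kinds, as in a Morse–Smale flow, then $p\in\mathcal E$. Compare [2, Section 6].

## 3 Double regularization for SPECT

In [1] the characterizing function is the weight $k=e^{-D\mu}$, which is then varied freely. A free weight cannot be corrected by the data. Indeed, for any small $a\in C_K^\infty$, the pairs $(k,f)$ and $(k/(1+a),(1+a)f)$ produce the same measurements. We therefore keep the exponential structure and use $\mu$ as the characterizing function.

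For $\alpha,\beta,\gamma>0$ and an integer $N\ge2$ we minimize, over $H^N_\Omega\times H^N_\Omega$,

$$\begin{aligned}J(\mu,f)={}&\|A_\mu f-g_\delta\|_{0,Z}^2+\|\mu-\mu_\epsilon\|^2_{L^2(\Omega\setminus K)}+\gamma\|\mu-\mu_\epsilon\|^2_{L^2(K)}\\&+\alpha\|f\|_N^2+\beta\|\mu\|_N^2 .\end{aligned} \tag{10}$$

A global minimizer exists. A minimizing sequence is bounded in $H^N$, so a subsequence converges weakly in $H^N$ and strongly in $L^2$. The first three terms converge along it, by (5), and the last two are weakly lower semicontinuous.

## 4 Stability and convergence rates

We use the calculus of classical pseudodifferential operators on $\mathbb R^2$, with symbol estimates uniform in $x$ [10, Chapter 18]. Fix a smooth function $\vartheta\ge0$ that vanishes exactly on $K$ and equals $1$ outside $\Omega$. Put $L=(1-\Delta)^{1/2}$ and

$$\Sigma=\{(x,\xi):x\in K,\ |\xi|=1,\ q(x,\xi)=0\}.$$

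### 4.1 An estimate that allows trapping

**Lemma 4.1.** *The set $\mathcal E$ is open in $\mathcal P$. For $p\in\mathcal E$ and $M>0$ there is $\sigma_0\geq1$ with the following property. For each $\sigma\ge\sigma_0$ there is a real smooth function $a(x,\xi)$ on $\{\xi\ne0\}$, compactly supported in $x$ and homogeneous of degree $2\sigma$ in $\xi$, such that*

$$H_qa>M|a|\quad\text{on }\Sigma .$$

*Proof.* Let $G_n=(1+n\vartheta(x))|\xi|$. The orbit of a point $z\in\Sigma$ either leaves $K$ or has unbounded frequency. So the increasing open sets

$$\{z\in\Sigma:\ G_n(\Phi_\tau z)>2\text{ for some }|\tau|<n\}$$

cover the compact set $\Sigma$, and one of them equals $\Sigma$. Fix this $n$.

By compactness and continuous dependence of the flow, the same $n$ works for all pairs near $p$. On a trapped orbit of such a pair, $G_n=\omega$. By homogeneity, every value of $\omega$ on the orbit is then doubled at some other time. This proves openness.

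The functions $\tau\mapsto G_n(\Phi_\tau z)$, $z\in\Sigma$, are uniformly Lipschitz on $[-n,n]$. Hence each is at least $3/2$ on a set of measure at least $\kappa>0$, with $\kappa$ independent of $z$. Put $G=G_n^{2\sigma}$ and $w(\tau)=e^{-(M+1)|\tau|}$, and define

$$a=\zeta\int_{-n}^n\operatorname{sgn}(\tau)\,w(\tau)\,G\circ\Phi_\tau\,d\tau,\qquad \bar a=\int_{-n}^nw(\tau)\,G\circ\Phi_\tau\,d\tau .$$

On $\Sigma$ we have $|a|\le\bar a$ and $G=1$. Integration by parts gives there

$$H_qa=w(n)\big(G\circ\Phi_n+G\circ\Phi_{-n}\big)-2+(M+1)\bar a .$$

Therefore $H_qa-M|a|\ge\bar a-2\ge\kappa\,w(n)(3/2)^{2\sigma}-2$, which is positive for large $\sigma$. ∎

Next we turn the data into pseudodifferential equations. Let $\chi(\xi)$ be a smooth real cutoff, zero for $|\xi|\le1$ and one for $|\xi|\ge2$. Let $\hat g$ be the Fourier transform of $g$ in $s$. For a real weight $w(x,\theta)$, bounded with all its derivatives, define

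$$\widehat{S_\pm g}(\xi)=\chi(\xi)\,\hat g(\pm|\xi|,\pm\theta_\xi),\qquad \widehat{[w]_\pm h}(\xi)=\chi(\xi)\int e^{-ix\cdot\xi}\,w(x,\pm\theta_\xi)\,h(x)\,dx .$$

Polar coordinates give $\|S_\pm g\|_\sigma\le C\|g\|_{\sigma+1/2,Z}$. The operator $[w]_\pm$ is classical of order zero, with principal symbol $w(x,\pm\theta_\xi)$.

Let $\nu\in C^\infty_\Omega$, $k=e^{-\zeta D\nu}$, $(b,h)\in\mathcal V$ and $g=A_\nu(h-bu_p)$. Substituting $x=s\theta^\perp+t\theta$ in the integral for $\hat g$ yields

$$S_\pm g=[k]_\pm h-[k\zeta u_p]_\pm b .$$

The operators $[k]_\pm$ are elliptic. Let $F_\pm$ be parametrices, so that $F_\pm[k]_\pm=I+R_\pm$ with $R_\pm$ of negative order. Then

$$F_\pm S_\pm g=h+R_\pm h-F_\pm[k\zeta u_p]_\pm b . \tag{11}$$

Subtracting the two equations gives

$$(F_+S_+-F_-S_-)g=(R_+-R_-)h-Pb, \tag{12}$$

where $P=F_+[k\zeta u_p]_+-F_-[k\zeta u_p]_-$ has principal symbol $q/|\xi|$.

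**Proposition 4.2.** *Let $p_*=(\mu_*,f_*)\in\mathcal E$. For every sufficiently large $\sigma$ there are $C>0$ and a neighbourhood of $(p_*,\mu_*)$ in $\mathcal P\times C^\infty_\Omega$ such that*

$$\|v\|_\sigma\le C\big(\|A_\nu(h-bu_p)\|_{\sigma+3/2,Z}+\|v\|_0\big)$$

*for all $(p,\nu)$ in that neighbourhood and all $v=(b,h)\in\mathcal V$.*

*Proof.* Take

$$F_\pm=\sum_{j=0}^{l}\big(I-[1/k]_\pm[k]_\pm\big)^j\,[1/k]_\pm,\qquad l\ge\sigma\ge1 .$$

Then $R_\pm$ has order at most $-\sigma-1$, and all symbols depend continuously on $(p,\nu)$. Put $Q=LP$. Equations (11) and (12) give

$$\|Qb\|_\sigma\le C\big(\|g\|_{\sigma+3/2,Z}+\|h\|_0\big),\qquad \|h\|_\sigma\le C\big(\|b\|_\sigma+\|g\|_{\sigma+1/2,Z}+\|h\|_0\big). \tag{13}$$

Modulo order $-1$, the Weyl symbol of $Q$ is $\chi(q+q_0)$, where $q_0$ is homogeneous of degree zero. Terms with $j\ge2$ do not contribute to $q_0$, so $q_0$ is independent of $l$ and $\sigma$.

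Consider first $(p,\nu)=(p_*,\mu_*)$. Take $a$ from Lemma 4.1 with $M=1+2\sup|\operatorname{Im}q_0|$, and let $Y$ be the Weyl quantization of $\chi a$. The operator

$$Y_1=i(Q^*Y-YQ)+C_1Q^*L^{2\sigma-2}Q+C_1\vartheta L^{2\sigma}\vartheta$$

is symmetric of order $2\sigma$. Its principal symbol is

$$H_qa+2a\operatorname{Im}q_0+C_1|\xi|^{2\sigma-2}q^2+C_1\vartheta^2|\xi|^{2\sigma}. \tag{14}$$

On $\{|\xi|=1\}$, the last two terms vanish simultaneously only on $\Sigma$, where the sum of the first two is positive. For $x\notin\operatorname{supp}\zeta$ only the last term remains, and $\vartheta=1$ there. By compactness we can choose $C_1$ so that (14) is at least $c|\xi|^{2\sigma}$ with $c>0$. With $a$ and $C_1$ kept fixed, such a bound persists for $(p,\nu)$ near $(p_*,\mu_*)$.

Since $\vartheta b=0$, Gårding's inequality gives

$$c'\|b\|_\sigma^2-C\|b\|_0^2\le\langle Y_1b,b\rangle\le C\|b\|_\sigma\|Qb\|_\sigma+C_1\|Qb\|_{\sigma-1}^2 .$$

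Hence $\|b\|_\sigma\le C(\|Qb\|_\sigma+\|b\|_0)$, and (13) completes the estimate. The constants depend on the lower bound for (14) and on finitely many symbol seminorms, so they are locally uniform. ∎

Define

$$\mathcal G=\{p\in\mathcal E:\ T_p\text{ is injective on }\mathcal V\}.$$

**Lemma 4.3.** *Let $p_*\in\mathcal E$.*

*(i) Let $(p_j,\nu_j)\to(p_*,\mu_*)$ in $\mathcal P\times C^\infty_\Omega$. Suppose that $v_j=(b_j,h_j)\in\mathcal V$, $\|v_j\|_0=1$, and $\|A_{\nu_j}(h_j-b_ju_{p_j})\|_{\sigma,Z}\to0$ for every $\sigma$. Then a subsequence of $(v_j)$ converges in $C^\infty$ to a nonzero element of $\ker T_{p_*}$. In particular, this kernel is finite dimensional.*

*(ii) If $p_*\in\mathcal G$, there is an integer $r\geq1$ such that*

$$\|(b,h)\|_0\le r\,\|A_\nu(h-bu_p)\|_{r,Z} \tag{15}$$

*for all $(b,h)\in\mathcal V$ and all $(p,\nu)\in\mathcal P\times C^\infty_\Omega$ with $\|p-p_*\|_{C^r}+\|\nu-\mu_*\|_{C^r}<1/r$.*

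*Proof.* By Proposition 4.2, the sequence in (i) is bounded in every $H^\sigma$. Rellich's theorem and a diagonal argument give a subsequence converging in $C^\infty$. Its limit has norm one and lies in the kernel. Taking $(p_j,\nu_j)$ constant shows that the $L^2$ unit sphere of the kernel is compact, so the kernel is finite dimensional.

If (ii) failed for every $r$, normalized counterexamples would form a sequence as in (i). This contradicts the injectivity of $T_{p_*}$. ∎

### 4.2 Generic injectivity

We now remove the finite dimensional kernel by adding faint oscillating sources outside $K$.

**Theorem 4.4 (Generic injectivity).** *The set $\mathcal G$ is open in $\mathcal P$ and dense in $\mathcal E$.*

*Proof.* Openness follows from Lemma 4.1 and from (15) with $\nu=\mu$. For density, let $p\in\mathcal E$. After adding an arbitrarily small nonnegative bump to $f$, we may assume that $f>0$ on a closed disc $B\subset\Omega\setminus K$.

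*Step 1: the kernel is visible from $B$.* Let $(b,h)\in\ker T_p$, and suppose that $Db(z,\theta)=Db(z,-\theta)$ for all $z\in B$ and all $\theta$. We claim that $(b,h)=0$.

Since $K$ is convex, one of the two half-lines misses $K$, so both integrals vanish. Thus $b$ integrates to zero over every line meeting $B$. Choose Cartesian coordinates with origin at the centre of $B$ and with $K\subset\{x_2>0\}$. For small $|y|$ and $c\in\mathbb R$ put

$$M_j(y,c)=\int_0^\infty x_2^{-j}\,b(y+cx_2,x_2)\,dx_2 .$$

We have $M_0=0$ and $\partial_cM_{j+1}=\partial_yM_j$, and each $M_j$ vanishes for large $|c|$. By induction all $M_j$ vanish. The Weierstrass approximation theorem, in the variable $1/x_2$, shows that $b=0$ on all these lines. They cover $K$, so $b=0$ and $A_\mu h=0$. For smooth compactly supported $\mu$, the transform $A_\mu$ is injective on $C_c^\infty(\mathbb R^2)$ [17]. Hence $h=0$.

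Since $\ker T_p$ is finite dimensional, there are finitely many $(z_j,\theta_j)$ such that the functionals

$$\ell_j(b)=Db(z_j,\theta_j)-Db(z_j,-\theta_j)$$

vanish simultaneously on no nonzero element of $\ker T_p$. This property survives small changes of the $z_j$. We may therefore take them distinct and interior to $B$.

*Step 2: wave packets.* Fix a real $\psi\in C_c^\infty(\mathbb R^2)$ with $\|\psi\|_0=1$. For large $\lambda$ let

$$\psi_j(x)=\lambda^{1/2}\,\psi\big(\lambda^{1/2}(x-z_j)\big)\,e^{i\lambda x\cdot\theta_j^\perp}.$$

These functions have disjoint supports in $B$, and $\langle\overline{\psi_j},\psi_j\rangle\to0$ as $\lambda\to\infty$. We use two standard facts. First, $\|\psi_j\|_{-n}=\mathcal O(\lambda^{-n})$ for each $n\geq0$. Second, if $E$ is classical of order zero with principal symbol $e_0$, then

$$\|E\psi_j-e_0(z_j,\theta_j^\perp)\psi_j\|_0\to0, \tag{16}$$

uniformly on bounded sets of classical symbols.

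Take $\nu=\mu$, and choose $F_\pm$ so that $R_\pm$ have order $-\infty$. Define

$$\Psi_j(g)=\big\langle(F_+S_+-F_-S_-)g,\ \psi_j\big\rangle .$$

The operator $P$ is smoothing between the disjoint compact sets $K$ and $B$. So (12) gives

$$|\Psi_j(T_pv)|\le d(\lambda)\,\|v\|_0\qquad(v\in\mathcal V), \tag{17}$$

where $d(\lambda)$ decays faster than every power of $\lambda$. Put

$$\tau_\lambda=\big(d(\lambda)+e^{-\lambda}\big)^{1/2},\qquad f_\lambda=\tau_\lambda\sum_j(\psi_j+\overline{\psi_j}),\qquad p_\lambda=(\mu,f+f_\lambda).$$

The amplitude $\tau_\lambda$ also decays faster than every power, while $d(\lambda)=o(\tau_\lambda)$. Thus $p_\lambda\in\mathcal P$ for large $\lambda$, and $p_\lambda\to p$ in $C^\infty$.

*Step 3: $p_\lambda\in\mathcal G$ for large $\lambda$.* Otherwise, since $\mathcal E$ is open, there is a sequence $\lambda\to\infty$ with $v_\lambda=(b_\lambda,h_\lambda)\in\ker T_{p_\lambda}$ and $\|v_\lambda\|_0=1$. By Lemma 4.3(i) we may assume that $v_\lambda$ converges in $C^\infty$ to a nonzero $(b,h)\in\ker T_p$.

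The flux is linear in the activity. Exchanging the two integrations along each line gives $A_\mu(b_\lambda u_{(\mu,f_\lambda)})=A_\mu(f_\lambda Db_\lambda)$. Therefore

$$T_pv_\lambda=A_\mu(f_\lambda\,Db_\lambda).$$

It follows that $\Psi_j(T_pv_\lambda)=\langle E_\lambda f_\lambda,\psi_j\rangle$, where

$$E_\lambda=F_+[k\zeta Db_\lambda]_+-F_-[k\zeta Db_\lambda]_- .$$

These operators have symbols in a bounded set of order zero. Their principal symbol at $(z_j,\theta_j^\perp)$ is the real number $\ell_j(b_\lambda)$. Applying (16) to $E_\lambda^*$ gives

$$\Psi_j(T_pv_\lambda)=\tau_\lambda\big(\ell_j(b_\lambda)+o(1)\big).$$

By (17) the left side is $o(\tau_\lambda)$. Hence $\ell_j(b)=0$ for all $j$, which contradicts Step 1. ∎

### 4.3 Genericity of the escape condition

Let $p\in\mathcal M$. Choose an open convex set $K'\supset K$, with $\overline{K'}\subset\Omega$, such that $W_t>0$ at all zeros of $W$ over $\overline{K'}$. This remains true for nearby pairs.

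On each chord of $K'$ the function $t\mapsto W(s\theta^\perp+t\theta,\theta)$ then has at most one zero $t=m(s,\varphi)$. The function $m$ is smooth on an open subset of $Z$, and $m_s=-W_s/W_t$. Since $s=x\cdot\theta^\perp$, the equations (8) become

$$\frac{ds}{d\varphi}=-m(s,\varphi),\qquad\frac{d\log\omega}{d\varphi}=m_s(s,\varphi). \tag{18}$$

The position of a solution is $x(\varphi)=s\theta^\perp+m\theta$. A *cycle* is a $2\pi$-periodic solution $s(\cdot)$ whose position stays in $K$. Its *exponent* is

$$\Lambda=\int_0^{2\pi}m_s(s(\varphi),\varphi)\,d\varphi .$$

The return map $\Pi:s(0)\mapsto s(2\pi)$ is defined near the initial value of each cycle, and its derivative at that value is $e^{-\Lambda}$.

**Lemma 4.5.** *A pair $p\in\mathcal M$ belongs to $\mathcal E$ if and only if all its cycles have nonzero exponent.*

*Proof.* Along a cycle, $\omega$ is multiplied by $e^\Lambda$ in each period. So it is bounded on $\mathbb R$ exactly when $\Lambda=0$.

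Assume that all exponents are nonzero, and consider a trapped orbit that is not a cycle. Since $\dot\varphi$ is bounded below by a positive constant, it gives a solution of (18) on all of $\mathbb R$. Distinct solutions do not cross. Hence the translates $s(\cdot+2\pi n)$ are strictly monotone in $n$ and converge to a cycle as $n\to+\infty$. A repelling fixed point of $\Pi$ cannot be such a limit, so this cycle has $\Lambda>0$. Then $\omega(2\pi(n+1))/\omega(2\pi n)\to e^\Lambda>1$, and $\omega$ is unbounded. ∎

The oddness of $W$ gives $m(-s,\varphi+\pi)=-m(s,\varphi)$. So each cycle $s$ has a reflected cycle $s^*(\varphi)=-s(\varphi+\pi)$, with position $x(\varphi+\pi)$. We call $s$ *symmetric* if $s=s^*$.

There is at most one symmetric cycle. Indeed, the difference of two of them changes sign under $\varphi\mapsto\varphi+\pi$. It therefore has a zero, and the two solutions coincide.

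**Theorem 4.6 (Generic escape).** *The set $\mathcal E\cap\mathcal M$ is dense in $\mathcal M$. Consequently, $\mathcal G\cap\mathcal M$ is open and dense in $\mathcal M$.*

*Proof.* The second assertion follows from the first and Theorem 4.4. For the first, we change $p\in\mathcal M$ finitely many times, each time by an arbitrarily small amount.

*Step 1: a region where the flux is monotone in the direction.* Both components of $p$ vanish to infinite order on $\partial\Omega$. After multiplication by a cutoff, we may assume that their supports and $\overline{K'}$ lie in a closed disc $\Omega_1\subset\Omega$.

Choose $y\in\Omega\setminus\Omega_1$. Let $I$ be a closed arc of length less than $\pi$ whose interior contains all directions from $y$ to $\Omega_1$. For $\theta\in I$ the half-line $y-\mathbb R_+\theta$ misses $\Omega_1$.

Add to $f$ a small positive multiple of the function $y-t\theta\mapsto w_1(t)w_2(\varphi)$, $t>0$. Here $w_1\ge0$ is a nonzero bump supported at small positive $t$, and $w_2>0$ is smooth on $S^1$ with $w_2'>0$ on $I$. On $I$, the flux $u_p(y,\cdot)$ is now a positive multiple of $w_2$. Next add much smaller bumps, positive at $y$, to $\mu$ and $f$.

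By continuity there is a closed disc $B\subset\Omega\setminus\Omega_1$ about $y$ such that all directions from $B$ to $\overline{K'}$ are interior to $I$, and

$$\mu>0\ \text{ and }\ f>0\ \text{ on }B,\qquad\partial_\varphi u_p>0\ \text{ on }B\times I . \tag{19}$$

These properties survive further small changes.

*Step 2: a perturbation adapted to a cycle.* Let $s$ be a cycle and $z\in B$. Put

$$n(\varphi)=z\cdot\theta^\perp-s(\varphi)=(z-x(\varphi))\cdot\theta^\perp .$$

The direction of $x(\varphi)-z$ is interior to $I$. So $n$ is negative at the first endpoint of $I$ and positive at the second. At a zero in $I$, equation (18) gives

$$n'=(x(\varphi)-z)\cdot\theta=|x(\varphi)-z|>0 .$$

Hence there is exactly one zero $\phi[s](z)\in I$. It depends smoothly on $z$, and at $\varphi=\phi[s](z)$ we have

$$\theta^\perp\cdot\nabla\phi[s](z)=-\frac1{|x(\varphi)-z|}. \tag{20}$$

With angles taken modulo $2\pi$, a point $z\in B$ satisfies

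$$z\in x(\varphi)-\mathbb R_+\theta\iff\varphi=\phi[s](z),\qquad z\in x(\varphi)+\mathbb R_+\theta\iff\varphi+\pi=\phi[s^*](z). \tag{21}$$

Fix a nonzero bump $\chi_B\ge0$ supported in the interior of $B$. Define

$$p'=\big(\chi_B,\ \chi_B\,u_p(\cdot,\phi[s^*](\cdot))\big),\qquad V(z,\varphi)=\chi_B(z)\big(u_p(z,\phi[s^*](z))-u_p(z,\varphi)\big).$$

By (19), $p+\tau p'\in\mathcal P$ for small $|\tau|$. By (3),

$$u_{p+\tau p'}(x,\theta)-u_p(x,\theta)=\tau\int_{-\infty}^0e_\tau\,V(x+t\theta,\theta)\,dt, \tag{22}$$

where $e_\tau=\exp\big(-\int_t^0(\mu+\tau\chi_B)(x+t'\theta)\,dt'\big)>0$. In the next two steps, $\partial_\tau$ is the derivative at $\tau=0$.

*Step 3: at a nonsymmetric cycle the return map moves.* Let $s\ne s^*$. These solutions never meet, so $\phi[s^*]-\phi[s]$ has a constant nonzero sign on $B$.

By (21) and (22), $\partial_\tau u(x(\varphi),-\theta)=0$. In the integral for $\partial_\tau u(x(\varphi),\theta)$, the factor $V$ equals

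$$\chi_B(z)\big(u_p(z,\phi[s^*](z))-u_p(z,\phi[s](z))\big).$$

By (19) this has one sign and is nonzero wherever $\chi_B>0$. So $\partial_\tau W$ has one sign along the cycle and does not vanish identically. Since $\partial_\tau m=-\partial_\tau W/W_t$, the variational equation of (18) gives

$$\partial_\tau\Pi(s(0))=\int_0^{2\pi}\exp\Big(-\int_\varphi^{2\pi}m_s\Big)\frac{\partial_\tau W}{W_t}\,d\varphi\ne0 . \tag{23}$$

*Step 4: at a symmetric cycle the exponent moves.* Let $s=s^*$. By (21), the integrand in (22) vanishes identically at $(x(\varphi),\pm\theta)$. So $s$ remains a cycle, with the same position, for all small $\tau$. By (6), the value of $W_t$ along it does not change either.

Differentiate (22) in the direction $\theta^\perp$. Since $V$ vanishes on the half-line, (20) gives

$$\theta^\perp\cdot\nabla\partial_\tau u(x(\varphi),\theta)=-\int_{-\infty}^0e_0\,(\chi_B\,\partial_\varphi u_p)\big(x(\varphi)+t\theta,\theta\big)\,\frac{dt}{|t|}=:-U(\varphi).$$

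By (19) and (21), $U\ge0$ and $U\not\equiv0$. Since $x(\varphi+\pi)=x(\varphi)$, we obtain $\partial_\tau W_s=-U(\varphi)-U(\varphi+\pi)$. Therefore

$$\partial_\tau\Lambda=\int_0^{2\pi}\frac{U(\varphi)+U(\varphi+\pi)}{W_t}\,d\varphi>0 .$$

A pair has at most one symmetric cycle. After one more small change, we may thus assume that the symmetric cycle, if present, has $\Lambda\ne0$.

*Step 5: transversality.* The initial values of the cycles of $p$ form a compact set $\Gamma\subset\mathbb R$. At each point of $\Gamma$, either $\Pi'\neq1$, or the cycle is nonsymmetric and (23) applies.

By compactness there are finitely many directions $p_1',\dots,p_n'$ from Step 2 with the following property. If $\Pi_\tau$ is the return map of $p_\tau=p+\sum_i\tau_ip_i'$, then

$$(s,\tau)\mapsto\Pi_\tau(s)-s$$

has nonzero differential on $\Gamma\times\{0\}$. It is then a submersion on $\Gamma'\times\{|\tau|<\tau_0\}$, for some open $\Gamma'\supset\Gamma$ and $\tau_0>0$.

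By the parametric form of Sard's theorem, for almost every such $\tau$ all fixed points of $\Pi_\tau$ in $\Gamma'$ have derivative different from one. As $\tau\to0$, any sequence of cycles of $p_\tau$ has a subsequence converging to a cycle of $p$. So for small $\tau$ all cycles of $p_\tau$ start in $\Gamma'$. Lemma 4.5 now gives $p_\tau\in\mathcal E$ for almost every small $\tau$. ∎

### 4.4 Hölder stability and convergence rates

**Theorem 4.7 (Stability).** *Let $p_*\in\mathcal G$. There are an integer $r$ and a neighbourhood $\mathcal U$ of $p_*$ in $\mathcal P$ with the following property. For every integer $N\ge r+2$ and every $\rho>0$ there are $\eta,C>0$ such that*

$$\|\tilde p-p\|_0\le C\Big(\|A_{\tilde\mu}\tilde f-A_\mu f\|_{0,Z}+\|\tilde\mu-\mu\|_{L^2(\Omega\setminus K)}\Big)^{1-r/N} \tag{24}$$

*whenever $p=(\mu,f)\in\mathcal U$ and $\tilde p=(\tilde\mu,\tilde f)\in H^N_\Omega\times H^N_\Omega$ satisfy*

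$$\|p\|_N\le\rho,\qquad\|\tilde p\|_N\le\rho,\qquad\|\tilde\mu-\mu\|_0\le\eta .$$

*In particular, two such pairs coincide if they have the same data and the same attenuation outside $K$.*

*Proof.* Take $r$ from Lemma 4.3(ii), and let $\mathcal U=\{p\in\mathcal P:\|p-p_*\|_{C^r}<1/(2r)\}$. Since $N\ge r+2$, the space $H^N$ embeds in $C^r$. By density and the continuity noted after (5), estimate (15) extends to $\nu,h\in H^N_\Omega$ and $b\in H^N_K$, under the same closeness condition.

Let $d$ be the sum in parentheses in (24). The complement of $K$ is a Lipschitz domain with compact boundary. It therefore has an extension operator that is bounded both on $L^2$ and on $H^N$ [21, Chapter VI]. Let $b'$ be the extension of $(\tilde\mu-\mu)|_{\mathbb R^2\setminus K}$, and put

$$b=\tilde\mu-\mu-b'\in H^N_K,\qquad\nu=\mu+b,\qquad h=\tilde f-f .$$

Then $\|b'\|_0\le Cd$, $\|b\|_0\le C\eta$ and $\|b\|_N\le C\rho$. Interpolation and the embedding $H^{r+3/2}\subset C^r$ give $\|b\|_{C^r}\to0$ as $\eta\to0$. We shrink $\mathcal U$ to radius $1/(4r)$ and choose $\eta$ so that $\|b\|_{C^r}<1/(4r)$. The closeness condition for (15) then holds.

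By (4), $g:=A_\nu(h-bu_p)$ equals $A_\nu\tilde f-A_\mu f$. Since $\tilde\mu-\nu=b'$, the bounds (5) give $\|g\|_{0,Z}\le Cd$ and $\|g\|_{N,Z}\le C$. Hence

$$\|(b,h)\|_0\le r\|g\|_{r,Z}\le r\,\|g\|_{0,Z}^{1-r/N}\|g\|_{N,Z}^{r/N}\le Cd^{1-r/N}.$$

Finally, $d$ is bounded in terms of $\rho$, so $\|b'\|_0\le Cd^{1-r/N}$ as well. ∎

**Theorem 4.8 (Convergence rates).** *Let $p_0\in\mathcal G$, let $r$ be given by Theorem 4.7, and let $N\ge r+2$. There are $\epsilon_0,C>0$ with the following property. Suppose that (2) holds with $0<\delta,\epsilon\le\epsilon_0$, and choose*

$$\alpha=\beta=\delta^2,\qquad\gamma=\delta^2/\epsilon^2 .$$

*Then every global minimizer $(\hat\mu,\hat f)$ of (10) satisfies*

$$\|\hat\mu-\mu_0\|_0+\|\hat f-f_0\|_0\le C\,\delta^{1-r/N}.$$

*The constant is independent of $\delta$ and $\epsilon$.*

*Proof.* Put $\rho^2=2+\|p_0\|_N^2$. By (2), $J(\hat\mu,\hat f)\le J(\mu_0,f_0)\le\rho^2\delta^2$. Bounding the terms of $J$ separately gives $\|(\hat\mu,\hat f)\|_N\le\rho$ and

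$$\begin{aligned}\|A_{\hat\mu}\hat f-g_0\|_{0,Z}&\le(\rho+1)\delta,\\ \|\hat\mu-\mu_0\|_{L^2(\Omega\setminus K)}&\le(\rho+1)\delta,\\ \|\hat\mu-\mu_0\|_{L^2(K)}&\le(\rho+1)\epsilon .\end{aligned}$$

Take $\eta$ from Theorem 4.7 for this $\rho$, and set $\epsilon_0=\eta/(2\rho+2)$. Then $\|\hat\mu-\mu_0\|_0\le\eta$, and (24) proves the claim. ∎

**Remark 4.9.** Inside $K$, the CT scan serves only to place the minimizer in the right neighbourhood. The accuracy then comes from the emission data. Since $r$ does not depend on $N$, every exponent below one is reached with a penalty of sufficiently high order. The proof does not give an explicit value of $r$, and the theorem concerns global minimizers of a nonconvex functional.

## 5 Two examples with trapping

Assume that $0$ is an interior point of $K$.

**Trapping on an open set.** Let $p\in\mathcal M$ be invariant under $x\mapsto-x$. Example 2 with even $\mu$ and $c$ provides such pairs. Then $W(0,\theta)=0$ for all $\theta$, so $s\equiv0$ is a symmetric cycle with position $x\equiv0$.

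Near this cycle, symmetric cycles correspond to fixed points of the half-turn map $s(0)\mapsto-s(\pi)$. This map has negative derivative. By the implicit function theorem, its fixed point persists under every small perturbation of $p$, whether or not the perturbation is even. Thus $K$ is trapping for all pairs in a neighbourhood of $p$, and the non-trapping theory of [20] applies to none of them. By Theorem 4.6, Theorems 4.7 and 4.8 apply on an open dense subset of this neighbourhood.

**An exceptional pair.** The following observation from [20] shows that Theorem 4.7 cannot hold at every pair of $\mathcal M$. Let $f\geq0$ be a radial function in $C^\infty_\Omega$, positive on $K$. Then $p_*=(0,f)\in\mathcal M$. Let $b\in C^\infty_K$ be radial, nonnegative and nonzero.

For $\tau>0$, the function $A_{\tau b}f$ is smooth, independent of $\theta$, even in $s$ and supported in $|s|\le1$. It therefore satisfies the moment conditions for the Radon transform. By the range theorem and the Sobolev estimates for that transform [16, Chapter II], it equals $A_0f_\tau$ for some $f_\tau\in C^\infty_\Omega$, and $f_\tau\to f$ in $C^\infty$ as $\tau\to0$. The distinct pairs $(\tau b,f)$ and $(0,f_\tau)$ both tend to $p_*$. They have the same data and the same attenuation outside $K$.

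It remains open whether $\mathcal E$ is dense in all of $\mathcal P$. Without (9) the flow (8) may have saddle points, and the reduction to the scalar equation (18) is no longer available.
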